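# Exact Error Exponents for Adaptive Covert Sensing of an Uncertain Target over Bosonic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert sensor can afford on the order of $\sqrt n$ photons in $n$ modes. We determine how reliable a decision these photons can support when the target's reflectance and phase are uncertain. We assume that the sensor and the adversary see independent thermal noise that does not depend on the target, and that the sensor has an ideal quantum memory. For every task with finitely many decisions and compact error sets, we find the exact worst-case error exponent per $\sqrt n$ over all adaptive, entanglement-assisted strategies, under either relative-entropy or trace-distance covertness. The exponent is given by an obstacle problem for subharmonic functions on the unit disk. Sparse single-photon signaling attains it in three rounds. For target detection, the square-root law holds if and only if the set of possible target amplitudes has positive logarithmic capacity. Adaptivity improves the detection exponent unless the phase of the weakest target is completely unknown.

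## I. Introduction

The square-root law (SRL) limits a transmitter hiding in noise to $\mathcal O(\sqrt n)$ energy over $n$ channel uses [2]. For covert communication over the lossy thermal-noise bosonic channel, both this energy budget and the resulting throughput are known exactly [3], [4]. Covert sensing [5] is less well understood. Tahmasbi and Bloch found the optimal non-adaptive error exponent for finitely many finite-dimensional classical-quantum channels [6], and showed that adaptivity can help over classical channels [7]. For bosonic channels, diffuse and sparse quantum illumination were compared in [8]. Bounds for a model in which the innocent input is thermal appear in [9], [10].

Tan, Anderson, Bullock, and Bash [1] recently showed that, at low brightness, the least detectable sparse signal is a mixture of vacuum and one photon. For sensing, they compared this state with the two-mode squeezed vacuum (TMSV) and found that neither dominates. This leaves open how well any covert sensor can perform, and whether the least detectable signal must sacrifice performance.

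We answer both questions in the sensing model of [1], extended in three ways. The target's complex amplitude is known only to lie in a compact set. The task may have any finite number of decisions, which covers detection, classification, and estimation on a grid. The sensor may use any adaptive quantum strategy. We show the following.

- The optimal error exponent is the value of an obstacle problem on the unit disk (Theorem 1).
- It is attained by signals whose state in every mode is a vacuum and single-photon mixture, entangled with a retained idler. Sparse signaling therefore costs nothing in the exponent.
- In target detection, the error exponent is of order $\sqrt n$ exactly when the set of target amplitudes has positive logarithmic capacity. Otherwise it grows faster (Theorem 2).

The closest earlier results concern quantum illumination without covertness. Nair and Gu [11] bounded the error of every non-adaptive probe. Pannu, Helmy, and El Gamal [13] attained their bound with Lloyd's entangled single photons [12], in the limit of many modes per photon; see also [14]. For an unknown return phase, Shiraiwa and Kukita [15] found the optimal exponent to first order in the reflectivity, for independent and identical measurements. Our result is exact in the reflectivity and restricts neither the probes nor the receiver. That an exactly known target might escape the SRL is suggested by the unbounded relative entropy per photon in [16] and by the sequential scheme in [17].

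We borrow several tools. Our decoder is a coherent version of the measurement in [13], and pulse-position modulation was used for covertness in [18]. Guessing and then verifying goes back to Chernoff [19], and a rarely used high-energy stage to Kramer [20]. Our converse is an analytic counterpart of the polynomial method [21]. Our use of the $\bar\partial$-equation is standard in the study of Bergman kernels [22].

Section II sets up the model, and Section III proves the main theorem. Section IV applies it to detection and estimation. Section V discusses limitations, and the appendices hold the longer proofs.

## II. Preliminaries

Logarithms are natural, $Q$ is the standard Gaussian tail function, and $D_{\rm b}(x\|y)$ is the binary relative entropy. The constants $c,C>0$ may change from line to line. On the open unit disk $\mathbb D$ we write
$$\varphi(z)=-\log(1-|z|^2),\qquad \sigma_a(z)=\frac{z-a}{1-\bar az}.$$
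A compact set is *polar* if its logarithmic capacity is zero [24]. Finite sets are polar, while arcs and segments are not.

### A. System Model

*1) Channel:* As in [1], Alice sends $n$ signal modes $S$ toward a lossless target with transmittance $\gamma\in(0,1]$. We also allow a reflection phase $\theta$. The reflected light reaches Alice as mode $R$ through the thermal-loss channel $\mathcal E^{\tau_A,\bar n_A}$. The transmitted light reaches the passive adversary Willie as mode $W$ through $\mathcal E^{\tau_W,\bar n_W}$. Here $\tau_A,\tau_W\in(0,1)$ are transmittances and $\bar n_A\ge0$, $\bar n_W>0$ are thermal photon numbers. These four parameters are known and do not depend on the target. All thermal environments are independent. Put
$$G=1+(1-\tau_A)\bar n_A,\qquad N_W=(1-\tau_W)\bar n_W,\qquad v=N_W(1+N_W).$$
We describe the target, which is constant over the $n$ modes, by its *amplitude*
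$$z=e^{j\theta}\sqrt{(1-\gamma)\tau_A/G},\qquad\text{so that}\qquad \gamma(z)=1-G|z|^2/\tau_A. \tag{1}$$
An absent target has $z=0$.

The channel $\mathcal E^{\tau_A,\bar n_A}$ is pure loss with transmittance $\tau_A/G$ followed by a quantum-limited amplifier with gain $G$ [23]. Each use of the system is therefore a beam splitter
$$\hat s^\dagger\mapsto z\,\hat b^\dagger+\sqrt{1-|z|^2}\,\hat e^\dagger \tag{2}$$
with vacuum at its other input, followed by the amplifier $B\to R$. The light heading to Willie is a fraction $\gamma/(1-|z|^2)$ of the lost mode $E$. He thus receives $E$ through a thermal-loss channel with output noise $N_W$ and transmittance
$$\omega(z)=\frac{\gamma(z)\tau_W}{1-|z|^2}\le 1 .$$
We denote the total photon number in $E^n$ by $L$.

*2) Tasks and strategies:* A *task* consists of a nonempty compact set $\Theta\subset\{|z|^2<\tau_A/G\}$ of possible amplitudes, a finite set $\mathcal H$ of decisions, and compact *error sets* $K_h\subset\Theta$. Decision $h$ is wrong when $z\in K_h$. We assume that $\bigcap_hK_h=\emptyset$, so that some decision is always correct.

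A *strategy* prepares the first signal mode jointly with an arbitrary quantum memory. After each use, it applies an arbitrary channel to the memory and the returned mode to produce the new memory and the next signal mode. A final measurement gives the decision $\hat h$. The strategy is *non-adaptive* if all signal modes are prepared at the start. Its error probability is
$$P_{\rm e}=\sup_{z\in\Theta}\Pr\nolimits_z\big[z\in K_{\hat h}\big].$$

### B. Covertness Criteria

Let $\hat\rho_{W^n}(z)$ be Willie's state, and let $\hat\rho_{\rm th}$ be the thermal state with mean $N_W$. Willie knows $z$ and the strategy. We fix one of the following criteria and call a strategy *covert* if it holds for all $z\in\Theta$:
$$D\big(\hat\rho_{W^n}(z)\,\big\|\,\hat\rho_{\rm th}^{\otimes n}\big)\le\delta_{\rm QRE}, \tag{3}$$
$$\tfrac12\big\|\hat\rho_{W^n}(z)-\hat\rho_{\rm th}^{\otimes n}\big\|_1\le2\delta. \tag{4}$$
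Here $\delta_{\rm QRE}>0$ and $0<\delta<1/2$ are constants. Criterion (3) bounds the quantum relative entropy (QRE). Criterion (4) says that Willie errs with probability at least $1/2-\delta$.

Put $s=\sqrt{2\delta_{\rm QRE}}$ under (3) and $s=2Q^{-1}(1/2-\delta)$ under (4). Define
$$\beta(z)=\frac{s\sqrt v}{\gamma(z)\tau_W},\qquad \ell(z)=(1-|z|^2)\beta(z)=\frac{s\sqrt v}{\omega(z)}. \tag{5}$$
These will be the numbers of photons per $\sqrt n$ that Alice can covertly send and lose, respectively. Let $P_{\rm e}^*(n)$ be the infimum of $P_{\rm e}$ over covert strategies.

### C. Sparse Signaling

A *frame* consists of $M$ signal modes and an idler $I$ with basis $|0\rangle,\dots,|M\rangle$. It encodes a qubit by
$$|0\rangle\mapsto|0\rangle_I|{\rm vac}\rangle,\qquad |1\rangle\mapsto\frac1{\sqrt M}\sum_{i=1}^M|i\rangle_I\,\hat s_i^\dagger|{\rm vac}\rangle. \tag{6}$$
A *sparse single-photon strategy* sends only vacuum and frames whose lengths grow with $n$. Each signal mode is then in a state $(1-\alpha)|0\rangle\langle0|+\alpha|1\rangle\langle1|$ with $\alpha\le 1/M$. This is the low-brightness optimizer of [1, Th. 1].

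## III. Characterization of the Covert Error Exponent

Our main result uses one quantity from potential theory.

**Definition 1.** Let $a\in\mathbb D$, let $K\subset\mathbb D$ be compact, and let $t\ge0$. A subharmonic function $u$ on $\mathbb D$ is *$t$-admissible* if
$$u\le\varphi\ \text{ on }\mathbb D,\qquad u\le\varphi-t\ \text{ on }K,\qquad u(a)=\varphi(a).$$
Let $J(a,K)\in[0,\infty]$ be the supremum of those $t$ for which such a $u$ exists.

In particular, $J(a,K)=0$ when $a\in K$.

**Theorem 1 (Optimal covert error exponent).** *For every task in the model of Section II, under either (3) or (4),*
$$\lim_{n\to\infty}-\frac{\log P_{\rm e}^*(n)}{\sqrt n}=\Phi:=\inf_{a\in\Theta}\ \ell(a)\max_{h\in\mathcal H}J(a,K_h)\ \in(0,\infty]. \tag{7}$$
*The limit is unchanged if Alice is restricted to sparse single-photon strategies with three rounds and only classical information passed between rounds. Moreover, $\Phi$ is finite if and only if some point of $\Theta$ belongs to every error set that is polar.*

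We prove this through a series of lemmas. For the converse, we show that covertness limits the number of lost photons. Once that number is fixed, every strategy depends holomorphically on $z$, and this produces subharmonic functions. For achievability, we show that frames remove the amplifier noise, and we turn any admissible function into a test for the loss channel that remains.

### A. The Obstacle Problem

**Lemma 1 (Properties of $J$).** *Let $a\in\mathbb D$ and let $K\subset\mathbb D$ be compact.*

*(a) If subharmonic functions $u_n\le\varphi-t\mathbf 1_K$ satisfy $u_n(a)\to\varphi(a)$, then $t\le J(a,K)$.*

*(b) $J(a,K)=\infty$ if and only if $a\notin K$ and $K$ is polar.*

*(c) If $0<t<J(a,K)$, then some subharmonic $u\le\varphi$ equals $\varphi$ on a neighborhood of $a$ and is at most $\varphi-t$ on a neighborhood of $K$.*

*(d) For any $w\in\mathbb D$, with $x=|\sigma_w(a)|^2$,*
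$$J(a,K)\ge\min_{z\in K}\frac{D_{\rm b}\big(x\,\big\|\,|\sigma_w(z)|^2\big)}{1-x}. \tag{8}$$
*Equality holds if $K$ is a union of circles $\{|\sigma_w|=\mathrm{const}\}$.*

Appendix I gives the proof.

### B. Lost Photons and Analyticity

**Lemma 2 (Loss budget).** *For $a\in\Theta$ and $\epsilon>0$, there is $c>0$ such that, for all large $n$, every covert strategy satisfies*
$$\Pr\nolimits_a\big[L\le(1+\epsilon)\ell(a)\sqrt n\big]\ge c.$$

*Proof idea:* Otherwise Willie's total photon count would reveal Alice. See Appendix II.

Alice's channel, which is (2) followed by the amplifier, makes sense for every $z\in\mathbb D$, including values outside $\Theta$. Any strategy therefore defines a joint law of $(\hat h,L)$ on the whole disk.

**Lemma 3 (Analyticity).** *For every strategy, $h\in\mathcal H$, and integer $m\ge0$, the function*
$$z\mapsto m\varphi(z)+\log\Pr\nolimits_z[\hat h=h,\ L=m]$$
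*is subharmonic on $\mathbb D$ or identically $-\infty$.*

*Proof:* The Kraus operator of (2) for losing $k$ photons is $(1-|z|^2)^{k/2}\hat A_k(z)$, where
$$\hat A_k(z)=\sum_{i\ge0}\binom{i+k}{k}^{1/2}z^i\,|i\rangle\langle i+k|.$$
This power series converges in operator norm on $\mathbb D$. Purify the initial state, and dilate the amplifiers and Alice's operations to isometries. None of these depends on $z$.

Fix a loss pattern $(k_1,\dots,k_n)$ with sum $m$. The probability of this pattern together with decision $h$ is $(1-|z|^2)^m$ times the squared norm of a vector. That vector is obtained by applying the $\hat A_{k_i}(z)$ and fixed bounded operators to a fixed state, so it is holomorphic in $z$. Let $\Psi(z)$ be the direct sum of these vectors over the finitely many patterns. The function in the lemma is then $\log\|\Psi(z)\|^2$. It is upper semicontinuous, and it is the supremum of the subharmonic functions $\log|\langle f|\Psi(z)\rangle|^2$ over unit vectors $f$. ∎

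### C. Single-Photon Frames Remove Thermal Noise

Define the *flagged loss channel* from a qubit to a qutrit with basis $|0\rangle,|1\rangle,|\bot\rangle$ by
$$\mathcal L_z(\hat\rho)=\hat Z\hat\rho\hat Z^\dagger+(1-|z|^2)\langle1|\hat\rho|1\rangle\,|\bot\rangle\langle\bot|,\qquad \hat Z=|0\rangle\langle0|+z|1\rangle\langle1|.$$
Let $\hat\pi_0$ be the vacuum of $E^M$, and let $\hat\pi_1$ be its maximally mixed one-photon state.

**Lemma 4 (Frame decoder).** *There is a decoder from $IR^M$ to a qutrit, not depending on $z$, with the following properties.*

*(a) The encoder (6), the $M$ channel uses, and the decoder form a channel within $6/\sqrt M$ of $\mathcal L_z$ in diamond norm.*

*(b) The joint channel to the qutrit and $E^M$ has the form $\mathcal F_0(\hat\rho)\otimes\hat\pi_0+\mathcal F_1(\hat\rho)\otimes\hat\pi_1$. Each $\mathcal F_y$ is completely positive, and $\operatorname{tr}\mathcal F_1(\hat\rho)=(1-|z|^2)\langle1|\hat\rho|1\rangle$.*

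*Proof idea:* One photon spread over $M$ modes barely changes the state of the amplifier's environment, so Alice can nearly undo the amplifier. Appendix III constructs the decoder.

By part (b), a frame affects Willie only through a classical *loss bit* $y$, and his state is Fock-diagonal.

**Lemma 5 (Covertness of frames).** *Fix $\epsilon\in(0,1)$ and a permutation-invariant $N$-qubit state with mean Hamming weight $\bar k$. Alice sends $T$ copies of it in frames of length $M$, where $T$ is of order $\sqrt n$ and $TNM/n\to1$. Then, uniformly over $z\in\Theta$ with $T\bar k\le(1-\epsilon)\beta(z)\sqrt n$, the left sides of (3) and (4) are at most*
$$\tfrac12(1-\epsilon)^2s^2+o(1)\qquad\text{and}\qquad1-2Q\big((1-\epsilon)s/2\big)+o(1), \tag{9}$$
*respectively. Also, given its loss bit, any single frame of length $M$ has QRE at most $1/(Mv)$ at Willie.*

Appendix IV gives the proof.

### D. From Subharmonic Functions to Tests

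For $m\ge1$, define the unit vectors
$$|\psi_m(z)\rangle=(1-|z|^2)^{(m+1)/2}\sum_{i\ge0}\binom{m+i}{i}^{1/2}z^i\,|i\rangle. \tag{10}$$

**Lemma 6 (Separating vectors).** *Let $0<t<J(a,K)$. There are an integer $\nu$ and, for all large $m$, vectors $f_m$ supported on $0\le i\le\nu m$, such that $\|f_m-\psi_m(a)\|\to0$ and*
$$|\langle f_m|\psi_m(z)\rangle|^2\le e^{-tm}\qquad\text{for all }z\in K.$$

*Proof idea:* Vectors correspond to holomorphic functions. We cut off the function belonging to $\psi_m(a)$ outside a neighborhood of $a$. We then restore holomorphy with Hörmander's theorem, using the function from Lemma 1(c) as the weight. See Appendix V.

**Lemma 7 (Block test).** *Let $0<t<J(a,K)$ and $\epsilon\in(0,1)$. There are an integer $N$, a permutation-invariant $N$-qubit state with arbitrarily large mean weight $\bar k$, and a test on its image under $\mathcal L_z^{\otimes N}$, whose acceptance probability $A(z)$ satisfies*
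$$A(a)>1-\epsilon,\qquad A(z)\le e^{-t(1-|a|^2)\bar k}\quad\text{for all }z\in K.$$

*Proof:* Take $t<t'<J(a,K)$, and let $\nu$ and $f_m$ come from Lemma 6 for $t'$. Choose $\eta\in(0,1)$ with $(1-\eta)^2>1-\epsilon$ and $t'(1-\eta)>t(1+\eta\nu)$. For a large integer $k_0$, put
$$N=2(\nu+1)k_0,\qquad \mathcal W=\{k\in\mathbb Z:|k-k_0|\le\eta k_0\}.$$
Let $(p_k)$ mix the uniform distributions on $\mathcal W$ and on $\{0,\dots,N\}$ with weights $1-\eta$ and $\eta$. Its mean is $\bar k=(1+\eta\nu)k_0$. It takes a constant value $p_*$ on $\mathcal W$, with $1-\eta\le p_*|\mathcal W|\le1$. Also $1\le p_*/p_k\le C$ for all $k\le N$, where $C$ does not depend on $k_0$.

The probe is $\sum_k\sqrt{p_k}\,|D_k^N\rangle$, where $|D_k^N\rangle$ is the uniform superposition of the strings of weight $k$. Alice first measures which outputs equal $\bot$. If there are $m$ of them, the other qubits lie in the span of the states $|i\rangle:=|D_i^{N-m}\rangle$. We have
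$$\binom Nm\binom{N-m}i\Big/\binom N{m+i}=\binom{m+i}i.$$
Hence, after summing over the positions of the flags, the unnormalized state is
$$(1-|z|^2)^{m/2}\sum_i\sqrt{p_{m+i}\binom{m+i}i}\;z^i|i\rangle. \tag{11}$$

Put $x=|a|^2$, and call $m$ *good* if $|m/(1-x)-k_0|\le\eta(1-\eta)k_0$. There are $(1-\eta+o(1))(1-x)|\mathcal W|$ good values, and each satisfies $m+\nu m\le N$. For good $m$, let $\tilde f_m$ have components $\sqrt{p_*/p_{m+i}}\,f_{m,i}$.

In the state $\psi_m(a)$, the variable $m+i$ has mean $(m+x)/(1-x)$ and variance $\mathcal O(m)$. By Chebyshev's inequality, $\psi_m(a)$ has vanishing weight on $\{i:m+i\notin\mathcal W\}$, and hence so does $f_m$. Therefore $\|\tilde f_m\|\to1$ as $k_0\to\infty$, uniformly over good $m$.

Alice accepts if $m$ is good and the projection onto $\tilde f_m$ succeeds. By (11),
$$A(z)=\frac{p_*}{1-|z|^2}\sum_{m\text{ good}}\frac{|\langle f_m|\psi_m(z)\rangle|^2}{\|\tilde f_m\|^2}.$$
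Thus $A(a)\ge(1-\eta)^2-o(1)$, while $A(z)\le Ce^{-t'(1-\eta)(1-x)k_0}$ on $K$. By the choice of $\eta$, both claims hold for all large $k_0$. ∎

### E. Proof of Theorem 1

*Converse.* Let $\Lambda>0$, and suppose that covert strategies achieve $P_{\rm e}\le e^{-\Lambda\sqrt n}$ for infinitely many $n$. Fix $a\in\Theta$ and $\epsilon>0$, and put $m_n=(1+\epsilon)\ell(a)\sqrt n$. By Lemma 2, there are a decision $h$ and an integer $m\le m_n$ with
$$\Pr\nolimits_a[\hat h=h,\ L=m]\ge c/\sqrt n.$$
Pass to a subsequence on which $h$ is constant, and define
$$u_n(z)=\varphi(z)+\frac1{m_n}\log\Pr\nolimits_z[\hat h=h,\ L=m].$$
This is $(1-m/m_n)\varphi$ plus a positive multiple of the function in Lemma 3, so it is subharmonic. It satisfies $u_n\le\varphi$ on $\mathbb D$ and $u_n(a)\to\varphi(a)$. On $K_h$, deciding $h$ is an error, so $u_n\le\varphi-\Lambda/((1+\epsilon)\ell(a))$ there. Lemma 1(a) gives $\Lambda\le(1+\epsilon)\ell(a)J(a,K_h)$. Since $a$ and $\epsilon$ were arbitrary, $\Lambda\le\Phi$.

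*Construction.* Fix $0<\Lambda<\Phi$ and $\epsilon\in(0,1/2)$. For each $a\in\Theta$, choose $h_a$ with $J(a,K_{h_a})>\Lambda/\ell(a)$. Apply Lemma 7 with $t=\Lambda/\ell(a)$ to obtain a block test with $N_a$ qubits, mean weight $\bar k_a\ge\beta(a)/\epsilon$, and acceptance probability $A_a$. Then $A_a\le e^{-\Lambda\bar k_a/\beta(a)}$ on $K_{h_a}$. The set
$$O_a=\big\{z\in\Theta\setminus K_{h_a}:\ A_a(z)>1-\epsilon,\ \ (1-2\epsilon)\beta(a)<(1-\epsilon)\beta(z)\big\}$$
is open in $\Theta$ and contains $a$. Fix a finite subcover, and fix $\varrho>0$ such that every subset of $\Theta$ of diameter at most $2\varrho$ lies in one of its members.

Alice can *locate* $z$ with $2k$ frames as follows. She sends $(|0\rangle+|1\rangle)/\sqrt2$ in each. She measures Pauli $X$ on half of the decoded outputs and Pauli $Y$ on the rest, scoring $\bot$ as zero. By Lemma 4(a), the expected scores are $\operatorname{Re}z$ and $\operatorname{Im}z$ up to $\mathcal O(M^{-1/2})$. From the empirical estimate $\hat z$, she selects a member $O_a$ of the subcover that contains all points of $\Theta$ within $\varrho$ of $\hat z$. For large $M$, Hoeffding's inequality gives $\Pr_z[z\notin O_a]\le4e^{-ck}$.

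The strategy has three rounds.

1. *Guess.* Alice locates $z$ with $2\lceil n^{1/8}\rceil$ frames of length $\lceil n^{3/4}\rceil$, and obtains an index $a$.
2. *Verify.* She runs the block test for $a$ independently $T_a=\lfloor(1-2\epsilon)\beta(a)\sqrt n/\bar k_a\rfloor$ times. The frames have the largest common length that fits in the $n-o(n)$ modes not reserved for rounds 1 and 3. If at least $(1-2\epsilon)T_a$ blocks accept, she decides $h_a$ and falls silent.
3. *Recover.* Otherwise she locates $z$ with $2\lceil n^{2/3}\rceil$ frames of length $\lceil n^{1/6}\rceil$, obtains an index $a'$, and decides $h_{a'}$.

The subcover is finite and its tests do not depend on $n$. All estimates below are therefore uniform in $z\in\Theta$.

*Reliability.* By Lemma 4(a), each block accepts with probability $A_a(z)+o(1)$. Round 2 can err only if $z\in K_{h_a}$. It then does so with probability at most
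$$2^{T_a}\Big(e^{-\Lambda\bar k_a/\beta(a)}+o(1)\Big)^{(1-2\epsilon)T_a}\le\exp\Big(-\big[(1-2\epsilon)^2\Lambda-\epsilon-o(1)\big]\sqrt n\Big).$$
Round 3 can err only if $z\notin O_{a'}$, which has probability at most $4e^{-cn^{2/3}}$. The exponent is thus at least $(1-2\epsilon)^2\Lambda-\epsilon$. This tends to $\Phi$ as $\epsilon\to0$ and then $\Lambda\to\Phi$.

*Covertness.* By Lemma 4(b), Willie's state is a distribution $P$ on photon counts. Compare it with the distribution $\tilde P$ for a fictitious strategy that skips round 2 when $z\notin O_a$ and always skips round 3.

Given $a$ and the loss bits of round 1, $\tilde P$ is a product over the rounds. By Lemma 5, its first factor has QRE $\mathcal O(n^{-5/8})$, and hence vanishing trace distance. Its second factor is either thermal or has $z\in O_a$, in which case $T_a\bar k_a\le(1-\epsilon)\beta(z)\sqrt n$. By Lemma 5 and convexity, $\tilde P$ satisfies the bounds (9).

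The two strategies differ only if $z\notin O_a$, or if $z\in O_a$ and verification fails. By Hoeffding's inequality, this event has probability $p\le Ce^{-cn^{1/8}}$. Conditioning on it gives
$$P=(1-p)P_0+pP_1,\qquad\tilde P=(1-p)P_0+p\tilde P_1.$$
The trace distance in (4) therefore changes by at most $p$.

For (3), write $D(\cdot)$ for the relative entropy to the thermal distribution and $H_{\rm b}$ for the binary entropy. The distribution $P_1$ is a mixture of products of at most $n$ frames with fixed loss bits, so $D(P_1)\le n/v$. The difference $(1-p)D(P_0)+pD(\tilde P_1)-D(\tilde P)$ is the mutual information between the event and Willie's counts, so it is at most $H_{\rm b}(p)$. By convexity,
$$D(P)\le(1-p)D(P_0)+pD(P_1)\le D(\tilde P)+H_{\rm b}(p)+pn/v=D(\tilde P)+o(1).$$
Hence $P$ also satisfies (9), and the strategy is covert for large $n$.

*Range of $\Phi$.* Taking $w=a$ in (8) gives $J(a,K_h)\ge\min_{z\in K_h}\varphi(\sigma_a(z))$. Since $\bigcap_hK_h=\emptyset$ and $\Theta$ is compact, $\Phi>0$. The finiteness criterion follows from Lemma 1(b). ∎

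## IV. Impact on Target Detection and Estimation

In *target detection*, $\Theta=\{0\}\cup K$, where $K$ is a nonempty compact set with $r=\min_{z\in K}|z|>0$. The decision "absent" is wrong on $K$, and "present" is wrong on $\{0\}$. The problem in [1] is the case of a one-point set $K$. Write $\beta_0=\beta(0)=s\sqrt v/\tau_W$.

**Theorem 2 (Covert target detection).** *In the model of Section II, under either (3) or (4):*

*(a) The optimal adaptive exponent is $\beta_0J(0,K)$. It is finite if and only if $K$ has positive logarithmic capacity.*

*(b) The optimal non-adaptive exponent is $\beta_0\log\frac1{1-r^2}$, and sparse single-photon signaling attains it.*

*(c) The two exponents are equal if and only if $K$ contains the whole circle $|z|=r$.*

*(d) Diffuse signaling with $n$ independent, identical TMSV pairs has exponent at most $2\beta_0(1-\sqrt{1-r^2})$ with any receiver. This is strictly less than the exponent in (b).*

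Appendix VI gives the proof. Parts (b) and (d) combine the arguments of [11] and [13] with Lemmas 2 and 5. Parts (a) and (c) rest on Theorem 1.

An adaptive sensor thus beats the SRL when the target's amplitude is known exactly. Any interval of uncertainty in the phase or the reflectance, however short, restores the law. When the phase is completely unknown and $\gamma$ is the largest transmittance of a present target, the optimal exponent over all strategies under (3) is
$$\Phi=\frac{\sqrt{2\delta_{\rm QRE}N_W(1+N_W)}}{\tau_W}\,\log\frac{G}{G-(1-\gamma)\tau_A}.$$

Between these extremes, let the amplitude lie in the disk $K=\{|\sigma_w|\le\rho\}$ about a nominal value $w$, with $0<\rho<|w|$. Lemma 1(d) gives
$$\Phi=\beta_0\,\frac{D_{\rm b}(|w|^2\,\|\,\rho^2)}{1-|w|^2}.$$
Take a weak target known to within ten percent, so that $\rho=|w|/10$ and $w\to0$. Adaptivity then multiplies the best non-adaptive exponent by $(2\log10-0.99)/0.81\approx4.46$.

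Lemma 1(d) with $w=0$ also solves every task that ignores an unknown phase.

**Corollary 1 (Unknown phase).** *If every error set is invariant under rotations about the origin, then*
$$\Phi=\inf_{a\in\Theta}\ \beta(a)\max_{h\in\mathcal H}\ \min_{z\in K_h}D_{\rm b}\big(|a|^2\,\big\|\,|z|^2\big).$$

This covers estimation of the transmittance, a problem raised in [1], when the phase is unknown and the estimate lies on a finite grid $\{\gamma_h\}$. For a tolerance $\Delta$ larger than the grid spacing, take $K_h=\{z\in\Theta:|\gamma(z)-\gamma_h|\ge\Delta\}$.

## V. Conclusion

We found the exact error exponent of covert sensing for finite decision tasks about one complex amplitude, and showed that sparse single photons attain it. Whether the SRL holds for detection is decided by the logarithmic capacity of the target's amplitude set.

The results are asymptotic and assume ideal quantum memory and measurements. For weak targets the frames must be very long [14]. Round 3 would be detectable on its own, and the strategy is covert because that round is so rarely used. We have not determined the growth rate of $-\log P_{\rm e}^*(n)$ when $\Phi=\infty$. Targets with several unknown amplitudes, and noise that depends on the target, are also left open.

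## Appendix I: Proof of Lemma 1

We use three standard facts [24, Chs. 2 and 3].

- **(F1)** If a family of subharmonic functions is locally bounded above, the upper semicontinuous regularization of its supremum is subharmonic. It equals the supremum outside a polar set (Brelot–Cartan).
- **(F2)** A subharmonic function $\not\equiv-\infty$ on a domain equals $-\infty$ only on a polar set. Conversely, every $F_\sigma$ polar set lies in the $-\infty$ set of such a function on $\mathbb C$.
- **(F3)** For $u$ subharmonic on $\mathbb D$, $\max_{|z|=\rho}u$ is a nondecreasing convex function of $\log\rho$.

For an automorphism $\mu$ of $\mathbb D$, the function $\varphi-\varphi\circ\mu=\log|\mu'|$ is harmonic. Hence
$$\varphi-g\ \text{ subharmonic}\quad\Longrightarrow\quad\varphi-g\circ\mu\ \text{ subharmonic}. \tag{12}$$
In particular, $J(\mu(a),\mu(K))=J(a,K)$.

*Claim.* If $a\notin K$ and $P\subset K$ is an $F_\sigma$ polar set, then some subharmonic $u_P\le\varphi$ satisfies $u_P(a)=\varphi(a)$ and $u_P=-\infty$ on $P$.

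Take a subharmonic $q\not\equiv-\infty$ with $q=-\infty$ on $P$, by (F2). Let $U$ be a disk about $a$ with closure in $\mathbb D\setminus K$. Subtract from $q$ the logarithmic potential of its Riesz measure on $U$, and then a constant. We may then assume that $q$ is harmonic on $U$ and nonpositive on $\mathbb D$, and it is still $-\infty$ on $P$. Let $0\le\chi\le1$ be smooth, compactly supported in $U$, and equal to one near $a$. Put $u_P=\varphi+c(1-\chi)q$. This is subharmonic off the support of $\chi$. On $U$, the Laplacian of $(1-\chi)q$ is bounded and that of $\varphi$ is at least $4$. So $u_P$ is subharmonic for small $c>0$, which proves the claim.

*(a)* We may assume $t>0$, so that $a\notin K$. Let $u$ be the regularization of $\sup_nu_n$. Then $u\le\varphi$ and $u(a)=\varphi(a)$. The set $P=\{z\in K:u(z)>\varphi(z)-t\}$ is polar by (F1), and it is $F_\sigma$ by upper semicontinuity. For every $\epsilon\in(0,1)$, the function $(1-\epsilon)u+\epsilon u_P$ is $(1-\epsilon)t$-admissible.

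*(b)* If $K$ is polar and $a\notin K$, then $u_K$ is $t$-admissible for all $t$. Conversely, let $J(a,K)=\infty$, so that $a\notin K$, and let $u_k$ be $2^k$-admissible. The subharmonic functions $\sum_{k=1}^i2^{-k}u_k+2^{-i}\varphi$ decrease with $i$. Their limit is subharmonic, finite at $a$, and $-\infty$ on $K$. By (F2), $K$ is polar.

*(c)* Let $\varphi-g$ be $t'$-admissible for some $t'>t$. Then $g\ge0$ is lower semicontinuous and $g(a)=0$. The open set $\{g>t\}$ contains $K$. The automorphism $\mu_w=\sigma_a^{-1}\circ\sigma_w$ sends $w$ to $a$, and tends to the identity locally uniformly as $w\to a$. So there are open sets $U\ni a$ and $U'\supset K$ with $\mu_w(U')\subset\{g>t\}$ for all $w\in U$.

By (12), $\varphi-g\circ\mu_w$ is subharmonic. It is at most $\varphi$, equals $\varphi$ at $w$, and is at most $\varphi-t$ on $U'$. The regularized supremum over $w\in U$ is the required function.

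*(d)* By (12) we may take $w=0$. Let
$$u_0(z)=\varphi(a)+\frac x{1-x}\log\frac{|z|^2}x,$$
with $u_0=0$ if $x=0$. Then $u_0$ is subharmonic and $\varphi-u_0=D_{\rm b}(x\||z|^2)/(1-x)$, which proves (8).

Now let $u$ be $t$-admissible, and put $\bar u(\rho)=\max_{|z|=\rho}u$. If $x>0$, then $\bar u$ is convex in $\log\rho$, lies below $\varphi$, and touches it at $\rho=|a|$. It therefore lies above the tangent to $\varphi$ at that point, which is $u_0$. If $x=0$, then $\bar u\ge u(0)=0=u_0$. In either case, a circle $\{|z|=\rho\}\subset K$ forces $t\le\varphi(\rho)-u_0(\rho)$. ∎

## Appendix II: Proof of Lemma 2

Let $X$ be Willie's total photon count. His channel from $E$ is phase covariant, so $X$ depends only on the photon numbers in $E^n$. That channel is pure loss with transmittance $\omega/(1+N_W)$ followed by an amplifier with gain $1+N_W$. On $k$ input photons, the amplifier outputs $k$ plus the sum of $k+1$ independent geometric variables with mean $N_W$. Hence
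$$X\overset{d}=X_0+\sum_{i=1}^LV_i.$$
Here $X_0$ is the innocent count, a sum of $n$ geometric variables with mean $N_W$ and variance $v$. The $V_i\ge0$ are identically distributed with mean $\omega$, and $X_0,L,V_1,V_2,\dots$ are independent. Put $\bar X=(X-nN_W)/\sqrt{nv}$.

Under (3), data processing and the Donsker–Varadhan inequality give
$$\frac{s^2}2\ge s\,\mathbb E_a[\bar X]-\log\mathbb E_{\rm th}\big[e^{s\bar X}\big]=\frac{s^2\,\mathbb E_a[L]}{\ell(a)\sqrt n}-\frac{s^2}2-o(1).$$
So $\mathbb E_a[L]\le(1+o(1))\ell(a)\sqrt n$, and Markov's inequality proves the lemma.

Under (4), let $q_n$ be the probability in the lemma and put $s'=(1+\epsilon)s$. When Alice is silent, the event $\{\bar X>s'/2\}$ has probability $Q(s'/2)+o(1)$. When $L>(1+\epsilon)\ell(a)\sqrt n$, the law of large numbers gives $\sum_iV_i\ge(s'-o(1))\sqrt{nv}$ with probability $1-o(1)$. So when Alice transmits, the event has probability at least $1-Q(s'/2)-q_n-o(1)$. Since $2\delta=1-2Q(s/2)$, criterion (4) yields
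$$q_n\ge2Q(s/2)-2Q(s'/2)-o(1),$$
whose right side has a positive limit. ∎

## Appendix III: Proof of Lemma 4

Dilate the $M$ amplifiers to two-mode squeezers with environment $F^M$. They map the vacuum to a product $|\Omega\rangle_{RF}$ of TMSV states, and they map $\hat b_i^\dagger|{\rm vac}\rangle$ to $G^{-1/2}\hat r_i^\dagger|\Omega\rangle$. The encoder and the channel therefore act by
$$|0\rangle\mapsto|0\rangle_I|\Omega\rangle|{\rm vac}\rangle_E,\qquad|1\rangle\mapsto z|\xi\rangle|{\rm vac}\rangle_E+\sqrt{1-|z|^2}\,|\lambda\rangle, \tag{13}$$
where
$$|\xi\rangle=\frac1{\sqrt{MG}}\sum_i|i\rangle_I\,\hat r_i^\dagger|\Omega\rangle,\qquad|\lambda\rangle=\frac1{\sqrt M}\sum_i|i\rangle_I|\Omega\rangle\,\hat e_i^\dagger|{\rm vac}\rangle_E.$$

Let $\hat N$ be the total photon number in $R^M$. Define maps $R^M\to IR^M$ by
$$\hat V_0=|0\rangle_I\otimes\hat 1,\qquad\hat V_1=\sum_{i=1}^M|i\rangle_I\otimes\hat r_i^\dagger(\hat N+M)^{-1/2}.$$
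Since $\sum_i\hat r_i\hat r_i^\dagger=\hat N+M$, these are isometries, and their ranges are orthogonal. Let $\hat\Pi$ project onto the complement of both ranges. The decoder applies the isometry
$$|0\rangle\otimes\hat V_0^\dagger+|1\rangle\otimes\hat V_1^\dagger+|\bot\rangle\otimes\hat\Pi$$
and discards the second factor, which is $R^M\oplus IR^M$.

*(a)* We have $|\xi\rangle=\hat V_1\sqrt{(\hat N+M)/(MG)}\,|\Omega\rangle$. In the state $|\Omega\rangle$, the operator $\hat N+M$ has mean $MG$ and variance $MG(G-1)$. Using $|\sqrt x-1|\le|x-1|$, we get
$$\big\||\xi\rangle-\hat V_1|\Omega\rangle\big\|^2\le\frac{G-1}{MG}\le\frac1M.$$
Also $\hat V_0^\dagger|\lambda\rangle=0$, and
$$\big\|\hat V_1^\dagger|\lambda\rangle\big\|^2=\frac1M\sum_i\langle\Omega|\hat r_i^\dagger(\hat N+M)^{-1}\hat r_i|\Omega\rangle\le\frac1M,$$
because the summed operator equals $k/(k-1+M)\le1$ on the $k$-photon subspace for $k\ge1$. So (13) followed by the decoding isometry is within $(1+\sqrt2)/\sqrt M$, in operator norm, of the isometry
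$$|0\rangle\mapsto|0\rangle|\Omega\rangle|{\rm vac}\rangle,\qquad|1\rangle\mapsto z|1\rangle|\Omega\rangle|{\rm vac}\rangle+\sqrt{1-|z|^2}\,|\bot\rangle|\lambda\rangle.$$
This isometry dilates $\mathcal L_z$. The diamond distance is at most twice the distance between dilations, which proves (a).

*(b)* Let an $M\times M$ unitary act on the mode indices of $R^M$ and $E^M$. Let its complex conjugate act on those of $F^M$ and on $|1\rangle_I,\dots,|M\rangle_I$. The vectors in (13) are invariant, and $\hat V_0$ and $\hat V_1$ intertwine the action. The output on the qutrit and $E^M$ is therefore invariant under the action on $E^M$ alone.

The system $E^M$ holds at most one photon, and its zero- and one-photon subspaces carry inequivalent irreducible representations. Schur's lemma gives the stated form, and (13) gives the trace of $\mathcal F_1$. ∎

## Appendix IV: Proof of Lemma 5

Expectations below are under Willie's thermal distribution $(\lambda_k)$. By Appendix II, one photon in a mode of $E$ reaches his amplifier with probability $\omega/(1+N_W)$. It then produces the count distribution $k\lambda_k/N_W$. The likelihood ratio of that mode is thus $1+\omega(k-N_W)/v$, in agreement with the Meixner expansion in [1].

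Let $X_i$ be Willie's total count in frame $i$. Given the loss bit $y_i$, this frame has likelihood ratio $1+y_iY_i$, where
$$Y_i=\frac{\omega(X_i-MN_W)}{Mv},\qquad\mathbb EY_i=0,\qquad\mathbb EY_i^2=\frac{\omega^2}{Mv},\qquad\mathbb E|Y_i|^3=\mathcal O(M^{-3/2}).$$
Relative entropy is at most the $\chi^2$-divergence, which proves the single-frame bound.

The likelihood ratio $1+Z$ of one copy of the $N$-qubit state is the average of $\prod_{i=1}^N(1+y_iY_i)$ over the loss bits. Each bit has mean $q=(1-|z|^2)\bar k/N$. So $Z$ equals $q\sum_iY_i$ plus products of two or more distinct $Y_i$, with coefficients in $[0,1]$. The $Y_i$ are independent, $N$ is fixed, and $M$ and $T$ are of order $\sqrt n$. Hence $\mathbb EZ=0$, $T\,\mathbb E|Z|^3\to0$, and
$$T\,\mathbb EZ^2=\frac{TNq^2\omega^2}{Mv}+o(1)=\frac{s^2(T\bar k)^2}{\beta(z)^2\,TNM}+o(1)\le(1-\epsilon)^2s^2+o(1),$$
all uniformly in $z$. The inequality $(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $x\ge-1$ gives the first bound in (9).

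For the second bound, it suffices to consider sequences of amplitudes along which $T\,\mathbb EZ^2$ converges, say to $\varsigma^2\le(1-\epsilon)^2s^2$. Let $Z_1,\dots,Z_T$ belong to the $T$ copies. Since $T\,\mathbb E|Z|^3\to0$, we have $\sum_iZ_i\Rightarrow\mathcal N(0,\varsigma^2)$, while $\sum_iZ_i^2\to\varsigma^2$ and $\sum_i|Z_i|^3\to0$ in probability. Therefore
$$\sum_i\log(1+Z_i)\Rightarrow\mathcal N(-\varsigma^2/2,\varsigma^2).$$
The trace distance is $\mathbb E\big(1-\prod_i(1+Z_i)\big)_+$, the mean of a bounded continuous function of this sum. It converges to $1-2Q(\varsigma/2)$. ∎

## Appendix V: Proof of Lemma 6

We use Hörmander's theorem [25, Th. 4.4.2] in the following form. If $\phi$ is subharmonic on $\mathbb D$ and $\int|\kappa|^2e^{-\phi}\,dA<\infty$, then $\partial\zeta/\partial\bar z=\kappa$ has a solution with
$$\int_{\mathbb D}|\zeta|^2e^{-\phi}\,dA\le4\int_{\mathbb D}|\kappa|^2e^{-\phi}\,dA.$$

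For a square-summable vector $f$, write $\langle f|\psi_m(z)\rangle=(1-|z|^2)^{(m+1)/2}g(z)$. By the beta integral, $f\mapsto g$ is an antilinear isometry onto the holomorphic functions with finite norm
$$\|g\|_m^2=\frac m\pi\int_{\mathbb D}|g|^2e^{-(m-1)\varphi}\,dA.$$
The vector $\psi_m(a)$ corresponds to $g_a(z)=(1-|a|^2)^{(m+1)/2}(1-\bar az)^{-m-1}$, which satisfies
$$|g_a|^2e^{-(m+1)\varphi}=(1-|\sigma_a|^2)^{m+1}. \tag{14}$$

Take $u$ from Lemma 1(c), with $u=\varphi$ on an open set $U\ni a$ and $u\le\varphi-t$ on an open set $U'\supset K$. These sets are disjoint. Let $0\le\chi\le1$ be smooth, compactly supported in $U$, and equal to one on $\{|\sigma_a|\le\rho\}$ for some $\rho>0$. Apply Hörmander's theorem with $\phi=(m-1)u$ and $\kappa=g_a\,\partial\chi/\partial\bar z$. On the support of $\kappa$ we have $u=\varphi$ and $|\sigma_a|\ge\rho$. So (14) gives
$$\int_{\mathbb D}|\zeta|^2e^{-(m-1)u}\,dA\le C(1-\rho^2)^m. \tag{15}$$
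The function $g=\chi g_a-\zeta$ is holomorphic.

Since $u\le\varphi$, (15) shows that $\|\zeta\|_m\to0$. The map $\sigma_a$ preserves the measure $dA/(1-|z|^2)^2$, so (14) also gives $\|(1-\chi)g_a\|_m^2\le(1-\rho^2)^m$. Hence $\|g-g_a\|_m\to0$. Equivalently, the vector $f$ corresponding to $g$ satisfies $\|f-\psi_m(a)\|\to0$.

On $U'$ we have $g=-\zeta$, so (15) implies
$$\int_{U'}|g|^2e^{-(m-1)\varphi}\,dA\le Ce^{-tm}(1-\rho^2)^m.$$
For large $m$, the disk of radius $1/m$ about any $z\in K$ lies in $U'$, and $m\varphi$ varies by $\mathcal O(1)$ on it. The mean-value inequality for $|g|^2$ then gives, uniformly on $K$,
$$|\langle f|\psi_m(z)\rangle|^2\le Cm^2(1-\rho^2)^me^{-tm}=o(e^{-tm}).$$

It remains to truncate $f$. Fix $y>1$ with $y|z|^2<1$ on $K\cup\{a\}$. By the Chernoff bound, the squared norm of the part of $\psi_m(z)$ with $i>\nu m$ is at most $y^{-\nu m}(1-y|z|^2)^{-m-1}$. For a large integer $\nu$, this is at most $e^{-2tm}$ on $K\cup\{a\}$.

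Let $f_m$ be $f$ with the components $i>\nu m$ removed. Then $\|f_m-\psi_m(a)\|\to0$. On $K$, the inner product with $\psi_m(z)$ changes by at most $\|f\|e^{-tm}=o(e^{-tm/2})$. ∎

## Appendix VI: Proof of Theorem 2

*(a)* For $a\in K$, Lemma 1(b) gives $J(a,\{0\})=\infty$. So (7) reduces to $\beta_0J(0,K)$, and Lemma 1(b) decides whether this is finite.

*(b)* Consider a non-adaptive covert strategy and a point $z\in K$ with $|z|=r$. We use the fidelity argument of [11]. Purify the probe and dilate the amplifiers. By (2), the global output states at amplitudes $0$ and $z$ have inner product $\mathbb E_0[(1-r^2)^{L/2}]$. Splitting this inner product over the two decisions and applying the Cauchy–Schwarz inequality gives
$$\mathbb E_0\big[(1-r^2)^{L/2}\big]\le2\sqrt{P_{\rm e}}. \tag{16}$$
By Lemma 2, the left side is at least $c(1-r^2)^{(1+\epsilon)\beta_0\sqrt n/2}$ for every $\epsilon>0$. This proves the upper bound on the exponent.

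For achievability, let $0<\epsilon<r^2$. Alice sends $|1\rangle$ in $T=\lfloor(1-\epsilon)\beta_0\sqrt n\rfloor$ frames of length $M=\lfloor n/T\rfloor$. Since $\beta(z)\ge\beta_0$, Lemma 5 shows that this is covert for large $n$. She decides "present" if at least $\epsilon T$ decoded outputs are found in $|1\rangle$.

By Lemma 4(a), the false-alarm probability is at most $2^T(6/\sqrt M)^{\epsilon T}$, which decays faster than any exponential in $\sqrt n$. The miss probability is at most $\exp(-T[D_{\rm b}(\epsilon\|r^2)-o(1)])$, uniformly on $K$. Now let $\epsilon\to0$.

*(c)* The function $u=0$ shows that $J(0,K)\ge\varphi(r)$. If $K$ contains the circle $|z|=r$, then the maximum principle gives $0=u(0)\le\varphi(r)-t$ for every $t$-admissible $u$. So $J(0,K)=\varphi(r)$.

Otherwise $K_r=K\cap\{|z|=r\}$ has connected complement. By Runge's theorem, there is a polynomial $q$ with $|z^2q(z)+1|<1/2$ on $K_r$. For small $\epsilon>0$, the harmonic function $u=\epsilon\operatorname{Re}(z^2q)$ satisfies $u(0)=0$ and $u\le|z|^2\le\varphi$ on $\mathbb D$. On a neighborhood of $K_r$ we have $u\le-\epsilon/2$. On the rest of $K$, we have $\varphi\ge\varphi(r)+c$, with $c$ independent of $\epsilon$. For small $\epsilon$, therefore, $J(0,K)\ge\min_K(\varphi-u)>\varphi(r)$.

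*(d)* With $\bar n_S$ photons per signal mode, $L$ at $z=0$ is a sum of $n$ independent geometric variables with mean $\bar n_S$. Lemma 2 and Chebyshev's inequality give $n\bar n_S\le(1+o(1))\beta_0\sqrt n$. With $y=\sqrt{1-r^2}$, the left side of (16) is
$$\big(1+\bar n_S(1-y)\big)^{-n}\ge e^{-n\bar n_S(1-y)}.$$
The exponent is thus at most $2\beta_0(1-y)$, which is less than $-2\beta_0\log y$. ∎
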